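# The Worst-Case Information Cost of Incorporating Welfare into Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narita's Experiment-as-Market (EXAM) unbiasedly estimates every parameter that a Randomized Controlled Trial (RCT) unbiasedly estimates with a "simple" estimator. I determine how far this guarantee extends once precision is counted. The setting is a finite population of $n$ subjects, with RCT arm shares bounded away from zero. A design's *information cost* is the largest ratio, over all parameters, of its minimax mean squared error to the RCT's.

For outcomes in $[0,1]$, assignment probabilities that move total probability $G\ge C\sqrt{n\log n}$ away from the RCT cost order $G$ under the best way of drawing the assignment. If $G$ is proportional to $n$, then even with binary outcomes, some bounded parameter that the RCT estimates unbiasedly at the root-$n$ rate has no uniformly consistent estimator. The boundary lies at RCT estimators whose terms involve order $\log n$ subjects. If an unbiased RCT estimator's terms involve at most $d$ subjects, independent assignment with a fixed probability floor keeps unbiasedness at cost $e^{O(d)}$.

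*Keywords:* Experimental Design, Market Design, Design-Based Inference, Minimax Risk, Secret Sharing

# 1 Introduction

The data from a large experiment outlive the question that motivated it. Later analysts use them to study dispersion, subgroups, households and villages. An experimenter who changes assignment probabilities to help her subjects should therefore know what the change does to questions she has not anticipated.

Narita (2019, 2021) offers a reassuring answer. His design, EXAM, sets assignment probabilities through an artificial market that reflects willingness-to-pay (WTP) and predicted treatment effects. Provided that every probability is positive and the strata are not too small, anything that the RCT estimates without bias by a simple estimator is also estimable without bias under EXAM (Narita 2019, Proposition 4). Simple estimators are sums of terms that each involve at most two subjects. That result is silent about other estimators and about precision.

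This paper settles both questions up to constants. For any design, let $G$ be the total assignment probability that it moves away from the RCT. Let $\Lambda$ be the largest factor by which it multiplies the minimax mean squared error of any parameter. With RCT arm shares bounded away from zero, I obtain three results.

First, for outcomes in $[0,1]$ and $G\ge C\sqrt{n\log n}$, every design has $\Lambda\ge cG$, however it correlates assignments across subjects. Conversely, any such assignment probabilities can be implemented with $\Lambda\le CG$. The converse requires no regularity of the parameter or its estimator. It rests on the fact that RCT-estimability by itself forces a parameter to be Hölder continuous in the number of altered outcomes.

Second, in a two-arm population that is evenly divided over the treatment, and again for outcomes in $[0,1]$, I derive the welfare-information frontier. A bounded information cost buys a total welfare gain of order $\sqrt n$ and no more.

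Third, I locate the point at which Narita's guarantee breaks down. Suppose that a parameter has an unbiased RCT estimator whose terms involve at most $d$ subjects. Independent assignment with a fixed probability floor estimates it without bias at cost $e^{O(d)}$. When $G$ is proportional to $n$, every design pays $e^{\Omega(d)}$ for some such parameter, until the cost reaches order $n$. At $d=C\log n$, a root-$n$ estimable parameter can cease to be consistently estimable, even with binary outcomes.

These are worst-case results, and the hardest parameters are built from error-correcting codes. They do not contradict Narita's proposition or his findings on average effects. A polynomial loss nevertheless appears for a familiar kind of parameter, the effect of treatment on the share of groups with no case of a disease.

Section 2 explains why I focus on precision, and Section 3 sets up the framework. Section 4 studies the tradeoff with welfare, Section 5 extends simple estimators, and Section 6 treats case-free groups. Section 7 concludes. The Appendix contains the proofs.

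## 1.1 Comparison with Existing Results

### Welfare-Conscious Designs

Wang et al. (2022) extend EXAM to multistage trials. Wilder and Welle (2024) and Lee et al. (2026) compute frontiers between participant utility and the variance of a chosen treatment effect. Their target is fixed in advance, whereas mine ranges over all parameters. Chassang et al. (2012) rank designs by Blackwell's order in large samples. Narita (2019, footnote 28) observes that this order does not rank EXAM and the RCT in finite samples. The information cost quantifies one direction of that failure.

### Finite-Population Minimax Theory

Recent work gives sharp risk bounds for totals and average effects (Aronow and Lopatto 2026; Hull 2026; Sudijono et al. 2026) and a minimax theory for network experiments (Kandiros et al. 2026). Those estimands are linear in potential outcomes. I know of no earlier matching bounds that compare two designs over all parameters.

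### Missing Observations

Sample amplification asks when a small sample can imitate a larger one in total variation (Axelrod et al. 2022). My upper bounds concern squared error and also apply to designs far from the RCT in total variation. The closest precursor is Polyanskiy et al. (2017). They find the minimax rate for the probability of the all-zero string when bits are erased independently, and show that it stops being parametric once more than half are erased. Section 6 carries that phenomenon, with a weaker exponent, to arbitrarily correlated assignments. Their parameter remains consistently estimable, unlike the one in Corollary 2.

### Borrowed Techniques

The lower bounds use Shamir's (1979) secret sharing, its error correction (McEliece and Sarwate 1981), and its random-code version (Chen et al. 2007). The added difficulty here is that the RCT estimator must have small variance on every outcome table, including tables far from any codeword. I control it with the self-bounding idea described in Boucheron et al. (2013). The continuity lemma adapts the argument for the van Trees inequality (Gill and Levit 1995).

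# 2 Why Precision?

Unbiasedness alone is easy to preserve. Let $P$ be the RCT's distribution of the assignment $D$, and let $Q$ be any distribution with full support. If $T$ is unbiased under $P$, then $T\cdot P(D)/Q(D)$ is unbiased under $Q$. Drawing subjects independently from EXAM's probabilities thus removes the restriction to simple estimators at once.

The reweighted estimator can have exponentially large variance, however. The substantive question is whether some other estimator, biased or not, comes close to the RCT's accuracy.

# 3 Framework

There are subjects $i=1,\dots,n$ and $K\ge2$ arms $t$. Arm $t$ has integer capacity $c_t\ge1$, with $\sum_tc_t=n$. Write $r_t=c_t/n$ and $\kappa=\min_tr_t$, so that $K\le1/\kappa$.

A *cell* is a pair $(i,t)$. The table $Y$ lists a fixed potential outcome $Y_i(t)\in\mathcal Y$ for each cell. Unless specified, $\mathcal Y$ may be either $[0,1]$ or $\{0,1\}$. An *assignment* $D$ is a set containing one cell per subject, with indicators $D_{it}$. A *partial assignment* contains at most one cell per subject.

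A *design* $Q$ is a distribution over assignments. It may depend on WTP $w_{it}$ and predicted effects $e_{ti}$, which I hold fixed, but not on $Y$. Its assignment probabilities are $p_{it}=E_QD_{it}$.

**Definition 1** (RCT and Draws).

- The *RCT* $P$ is uniform over assignments with $c_t$ subjects in each arm $t$.
- The *stratified draw* for $p$, which is Narita's, groups subjects with equal probability vectors into strata $\ell=1,\dots,L$ of sizes $n_\ell$. It rounds each $n_\ell p_{\ell t}$ up or down at random, preserving its mean, the stratum sizes, and all integer arm totals. This is possible by Budish et al. (2013, Theorem 1). It then picks uniformly among assignments with the rounded counts.
- The *independent draw* for $p$ assigns subjects independently. It preserves arm totals in expectation only.

A *parameter* $\theta$ is any real function of $Y$. An *estimator* $T$ is any real function of $D$ and the outcomes in the cells of $D$.

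**Definition 2** (Information Cost and Displacement). Let
$$R_Q(\theta)=\inf_T\sup_YE_Q\big(T-\theta(Y)\big)^2 .$$
The *information cost* and the *displacement* of $Q$ are
$$\Lambda(Q)=\sup_{\theta:\,0<R_P(\theta)<\infty}\frac{R_Q(\theta)}{R_P(\theta)},\qquad G=\sum_{i,t}(r_t-p_{it})_+ .$$

For instance, Narita's Example 1 replaces probability $0.5$ by $0.2$ or $0.8$, so that $G=0.3n$.

Throughout, $c$ and $C$ are positive constants that may change between statements. They depend only on $\kappa$ unless I say otherwise. Logarithms are natural.

# 4 Welfare and Information

## 4.1 Welfare

Call $p$ *efficient with floor $\epsilon$* if it has the Pareto property in Narita's Proposition 2. That is, its entries lie in $[\epsilon,1-\epsilon]$, it respects capacities, and no other such profile weakly raises every subject's expected WTP and expected predicted effect with at least one strict increase.

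**Proposition 1** (Welfare Requires Displacement).

(a) *If each subject's WTP values lie in an interval of length one, the total expected WTP gain over the RCT is at most $G$. The same holds for predicted effects.*

(b) *Suppose that at least $\beta n$ subjects have $w_{it}>w_{it'}$ and $e_{ti}\ge e_{t'i}$, and at least $\beta n$ satisfy the reverse inequalities. Every profile that is efficient with floor $\epsilon<\kappa$ has $G\ge\beta(\kappa-\epsilon)n$.*

## 4.2 Information

**Proposition 2** (Lower Bound). *Let $\mathcal Y=[0,1]$. Every design with $G\ge32K\sqrt n$ satisfies*
$$\Lambda(Q)\ge\frac1{512}\min\Big\{4^{G^2/(256K^2n)},\ \frac G{8K}\Big\}.$$
*The bound is witnessed by a parameter with an unbiased RCT estimator of variance at most $8$.*

For intuition, note that the design gives some arm to some set of subjects less often than the RCT does. Let their outcomes in that arm be shares of a secret sign. Choose the threshold so that the design sees too few shares to learn the sign, while the RCT sees enough to correct order $G$ errors.

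The parameter equals the sign times roughly $\sqrt G$ on valid shares, and it fades to zero as errors accumulate. A sampled count of $k$ errors fluctuates by about $\sqrt k$. Fading like the square root of the count therefore keeps the RCT's variance bounded. The proof stacks such secrets at geometric scales, which prevents the designer from gaining by randomizing the shortfall.

The next lemma shows that no parameter can fade faster.

**Lemma 1** (Automatic Continuity). *If $Y$ and $Y'$ differ in $k\ge1$ cells, then every parameter satisfies*
$$\big(\theta(Y)-\theta(Y')\big)^2\le\frac{27k}{\kappa}R_P(\theta).$$

In particular, a constant estimator gives $\Lambda(Q)\le27Kn/\kappa$ for every design. By Proposition 2, a design with $G$ proportional to $n$ has the same order of worst-case cost as ignoring the data. For smaller $G$, the lemma lets the experimenter simulate an RCT on a table in which a few randomly chosen cells are set to zero.

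**Proposition 3** (Upper Bound). *Let $p$ be any assignment probabilities.*

(a) *The stratified draw with $L$ strata has $\Lambda\le C(G+\sqrt{Ln\log n})$.*

(b) *Whatever the number of strata, some design with probabilities $p$ has $\Lambda\le C(G+\sqrt{n\log n})$. If $\sum_ip_{it}=c_t$ for all $t$, this design always fills the capacities exactly.*

Combining Propositions 2 and 3 gives the main characterization.

**Corollary 1.** *Let $\mathcal Y=[0,1]$ and $G\ge32K\sqrt{n\log n}$. The infimum of $\Lambda$ over designs with probabilities $p$ lies between $cG$ and $CG$.*

## 4.3 The Frontier

Consider two arms of equal capacity, with $n$ divisible by four. Half of the subjects have WTP $1$ for the treatment relative to the control, and half have WTP $-1$. Let $\Lambda^*(g)$ be the infimum of $\Lambda$ over designs that treat exactly $n/2$ subjects, keep all probabilities in $[1/4,3/4]$, and raise total expected WTP by at least $g$.

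**Proposition 4** (Frontier). *In this population, with $\mathcal Y=[0,1]$ and $64\sqrt n\le g\le n/8$,*
$$c\min\{e^{cg^2/n},\,g\}\le\Lambda^*(g)\le C\min\{e^{16g^2/n},\,g\}.$$

The cost stays bounded exactly when $g=O(\sqrt n)$. It is already polynomial in $n$ when $g$ reaches order $\sqrt{n\log n}$, and from there it grows in proportion to $g$.

# 5 How Far Can Simple Estimators Be Extended?

An estimator has *order at most $d$* if it is a sum of terms that each depend on the assignments and observed outcomes of at most $d$ subjects. Let $\Theta_d$ be the set of parameters with an unbiased RCT estimator of order at most $d$. Define $\Lambda_d$ like $\Lambda$, with the supremum restricted to $\Theta_d$. The parameters covered by Narita's result belong to $\Theta_2$.

**Proposition 5** (Low Orders Are Preserved). *Suppose that $p_{it}\ge\epsilon>0$ for every cell.*

(a) *Under the independent draw, every $\theta\in\Theta_d$ has an unbiased estimator with variance at most $(86/\epsilon)^dR_P(\theta)/\kappa$.*

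(b) *If every stratum has at least $8\epsilon^{-2}\log n$ subjects, the stratified draw has $\Lambda_d\le\big((172/\epsilon)^d+27\big)/\kappa$.*

The benchmark $R_P(\theta)$ is the risk of the best RCT estimator of any order. For $d=2$, the proposition supplies a precision guarantee, uniform in $n$, for all the parameters in Narita's result. For fixed $\epsilon$ and $d=o(\log n)$, the cost is $n^{o(1)}$. The exponential growth in $d$ is unavoidable.

**Proposition 6** (High Orders Are Lost). *For each $\gamma\in(0,1]$ there are $c,d_0,n_0>0$, depending only on $\gamma$ and $K$, with the following property. If $n\ge n_0$ and $d\ge d_0$, every design with $G\ge\gamma n$ has*
$$\Lambda_d(Q)\ge c\min\{e^{cd},\,n\}.$$
*This holds even for binary outcomes.*

**Corollary 2.** *For $n\ge n_0$ and every design $Q$ with $G\ge\gamma n$, there is a parameter $\theta$ with values in $[-1,1]$ such that*

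- *$\theta$ has an unbiased RCT estimator of order at most $C\log n$ and variance at most $C/n$, and*
- *$R_Q(\theta)\ge\gamma/(16K)$.*

*This holds even for binary outcomes, and $C$ depends only on $\gamma$ and $K$.*

In the populations of Proposition 1(b), therefore, no efficient design preserves uniform consistency for everything that the RCT estimates at the root-$n$ rate.

The parameters in Propositions 2 and 6 have the form $\phi(Y(t))$, like the mean or variance of one arm's potential outcomes. If another arm $t'$ has the same capacity, the causal contrast $\phi(Y(t))-\phi(Y(t'))$ works as well. The RCT variance bound grows by a factor of four, and the lower bounds on $R_Q$ are unchanged because their proofs set $Y(t')=0$.

# 6 Application: Case-Free Groups

Take two arms of equal capacity and a binary outcome that indicates a case of disease. Given $J\ge3$ disjoint groups $B_1,\dots,B_J$ of $d$ subjects each, the effect of treatment on the share of case-free groups is
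$$\tau=\frac1J\sum_{b}\Big[\prod_{i\in B_b}\big(1-Y_i(1)\big)-\prod_{i\in B_b}\big(1-Y_i(0)\big)\Big].$$

**Proposition 7** (Case-Free Groups).

(a) *For every group size and every choice of groups, $R_P(\tau)\le8/J$.*

(b) *Let $0<p<1/2$, $\rho=p/(1-p)$ and $J\ge\rho^{-d}$. Suppose that, with probability at least $a$, the design $Q$ treats at most a fraction $p$ of a fixed set $A$ of at least $Jd$ subjects. Then for some choice of groups within $A$,*
$$R_Q(\tau)\ge\frac a{72J}\Big[(1-\rho^d)\big(4p(1-p)\big)^{-d/2}-1\Big]_+^2 .$$

Part (a) uses the alternating-sign estimator of Good and Toulmin (1956).

**Example 1.** Narita's empirical application uses the floor $0.2$. Suppose that the stratified draw treats exactly this fraction of a stratum $A$. Then $a=1$, and by symmetry the bound holds for every choice of groups within $A$. With $J=4^d$ and $d$ large, the minimax mean squared error is at least $cJ^{-0.68}$, against at most $8/J$ under the balanced RCT. This is a statement about rates, and I make no claim about the size of the loss in his data.

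# 7 Takeaway and Future Directions

With a probability floor and a suitable draw, a welfare-improving design preserves every parameter of bounded order at bounded cost. Over all parameters, and for real outcomes, the cost is proportional to the displacement once the displacement exceeds a multiple of $\sqrt{n\log n}$. For designs that move a fixed fraction of the probability, the transition occurs at order $\log n$.

The comparison has limits. It fixes the population, so the experimenter cannot compensate by recruiting more subjects. It is one-sided, since the new design may estimate other parameters better than the RCT. The hard parameter is also chosen after the design, so an experimenter who knows her target can do better.

Two questions remain open. One is the exact order of the cost for binary outcomes when $G=o(n)$, since Proposition 2 uses a large outcome alphabet. The other is the best base of the exponential in Propositions 5 and 6.

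# A Appendix

## A.1 Tools

**Sampling without replacement** (Hoeffding 1963). Let $N$ count the marked items in $s$ draws without replacement from a population with marked fraction $q$. Let $B$ be binomial with parameters $(s,q)$. Then $Ef(N)\le Ef(B)$ for every convex $f:\mathbb R\to\mathbb R$. Any variable whose moment generating function is at most that of $B$, including $N$, exceeds $sq$ by $x\ge0$ or more with probability at most $e^{-2x^2/s}$. The same holds for the lower tail. Under $P$, these facts apply with $q=r_t$ to the number of members of a fixed $s$-set who receive arm $t$.

**Variance of a function of a random subset.** Let $S$ be a uniform subset of $\{1,\dots,n\}$ of fixed size. The spectral gap of the Bernoulli–Laplace chain (Diaconis and Shahshahani 1987) gives
$$\operatorname{Var}T(S)\le\frac1{2n}E\sum_{i\in S,\,j\notin S}\big(T(S)-T(S-i+j)\big)^2 .$$
Suppose that $T$ is defined on all subsets. Insert $T(S-i)$ into each difference, apply $(x+y)^2\le2x^2+2y^2$, and use the symmetry $(S,i,j)\leftrightarrow(S-i+j,j,i)$. This yields
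$$\operatorname{Var}T(S)\le2E\sum_{i\in S}\big(T(S)-T(S-i)\big)^2 .\tag{1}$$
Inequality (1) remains valid with $S$ replaced by its intersection with a fixed set.

**An under-sampled set.** For any design, some arm $t$ and the set $A=\{i:p_{it}<r_t\}$ satisfy $\sum_{i\in A}(r_t-p_{it})\ge G/K$. With $S=\{i\in A:D_{it}=1\}$, this says
$$E_Q\big(r_t|A|-|S|\big)\ge G/K.\tag{2}$$

## A.2 Proofs

### Proof of Proposition 1

For (a), subject $i$'s gain is at most the total variation distance between her two lotteries, which is $\sum_t(r_t-p_{it})_+$.

For (b), suppose that some $i$ in the first group has $p_{it'}>\epsilon$ and some $j$ in the second has $p_{jt}>\epsilon$. Let $i$ give $j$ a little probability of $t'$ in exchange for the same probability of $t$. This preserves arm totals and the floor, and hence the ceiling $1-\epsilon$. It is a Pareto improvement, a contradiction. So every member of one of the groups has a cell with probability $\epsilon$, which contributes at least $\kappa-\epsilon$ to $G$. ∎

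### Proof of Lemma 1

Let $T$ have mean squared error at most $\sigma^2$ under $P$ on every table. Let $Z$ be the set of cells where $Y$ and $Y'$ differ. Independently of $D$, draw independent Bernoulli$(s)$ variables $\xi_z$ for $z\in Z$. Let $Y^\xi$ equal $Y'$ where $\xi_z=1$ and $Y$ elsewhere. Let $\psi(s)$ be the expectation of $T$ evaluated on $Y^\xi$. Then
$$s(1-s)\psi'(s)=E\Big[T\sum_{z}(\xi_z-s)\Big].$$

For $z=(i,t)$, put $a_z=(D_{it}-r_t)/(1-r_t)$. This weight equals one when $z\in D$. It has mean zero and second moment $r_t/(1-r_t)\le1/\kappa$.

When $z\notin D$, the estimator does not depend on $\xi_z$, so $E[T(\xi_z-s)\mid D]=0$. Inserting the weights therefore leaves the expectation unchanged. Also, $E[\theta(Y^\xi)a_z(\xi_z-s)]=0$ because $a_z$ is independent of $\xi$. Hence
$$s(1-s)\psi'(s)=E\Big[\big(T-\theta(Y^\xi)\big)\sum_za_z(\xi_z-s)\Big].$$
The terms of the sum are orthogonal, so Cauchy–Schwarz gives
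$$|\psi'(s)|\le\frac{\sigma\sqrt{k/\kappa}}{\sqrt{s(1-s)}}.$$
Integrating, $|\psi(1)-\psi(0)|\le\pi\sigma\sqrt{k/\kappa}$. The values $\psi(0)$ and $\psi(1)$ are within $\sigma$ of $\theta(Y)$ and $\theta(Y')$. Since $k/\kappa\ge1$ and $(2+\pi)^2<27$, letting $\sigma^2\downarrow R_P(\theta)$ completes the proof. ∎

### Proof of Proposition 2

Take $t$, $A$ and $S$ from (2). Write $\mu=r_t|A|$ and $N=|S|$.

**Step 1: The estimator.** Put $h_j=4^j$ for $j\ge0$. For $j\ge1$, put
$$M_j=\mu-4\sqrt{nj},\qquad k_j=\lfloor M_j\rfloor-2h_j,\qquad\lambda_j(N)=\min\{1,\,(N-M_j)_+/\sqrt n\}.$$
The $k_j$ decrease in $j$. Let $m$ be the last index with $k_m\ge0$. Step 4 shows that $m\ge1$. Since $M_j+\sqrt n+1\le\mu-2\sqrt{nj}$, Hoeffding's bound gives
$$P(N<M_j+\sqrt n+1)\le e^{-8j}.\tag{3}$$

Let $\mathbb F$ be a prime field with more than $n$ elements, and regard subjects as distinct nonzero elements of it. Fix an injection of $\mathbb F^m$ into $[0,1]$. Use it to read each $Y_i(t)$ as a vector $(y_{i1},\dots,y_{im})$, reading outcomes outside its image as the zero vector.

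A *$j$-tuple* is a list of polynomials $(f_j,\dots,f_m)$ over $\mathbb F$ with $\deg f_u\le k_u$. Subject $i$ is an *error* of the tuple if $y_{iu}\ne f_u(i)$ for some $u\ge j$. Let $\Delta_j(S)$ be the smallest number of errors in $S$ of any $j$-tuple. Dropping the first polynomial shows that $\Delta_{j+1}(S)\le\Delta_j(S)$.

If $|S|>M_j$, at most one $j$-tuple has $h_j$ or fewer errors in $S$. Indeed, two such tuples agree at $|S|-2h_j>k_j$ or more points and so coincide. When $|S|>M_j$ and this tuple exists, define
$$T_j(S)=\pm\Big(\sqrt{h_j}-\sqrt{\max\{\Delta_j(S),h_{j-1}\}}\Big),$$
with the minus sign exactly when $f_j(0)=0$. Otherwise set $T_j(S)=0$. Note that $|T_j|\le2^{j-1}$. Finally, let
$$T(S)=\sum_{j=1}^m\lambda_j(|S|)\,T_j(S),\qquad\theta(Y)=E_PT .$$

**Step 2: $\operatorname{Var}_PT\le8$ on every table.** For $i\in S$, write $T(S)-T(S-i)=a+b_i$, where
$$a=\sum_j\big(\lambda_j(N)-\lambda_j(N-1)\big)T_j(S),\qquad b_i=\sum_j\lambda_j(N-1)\big(T_j(S)-T_j(S-i)\big).$$
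The first term satisfies
$$|a|\le n^{-1/2}\sum_j2^{j-1}\mathbf 1\{N<M_j+\sqrt n+1\}.$$
By (3) and Minkowski's inequality, $E[Na^2]\le\big(\sum_j2^{j-1}e^{-4j}\big)^2\le1$.

Now suppose that the $j$th term of $b_i$ is nonzero. Then $N-1>M_j$, so uniqueness applies to both $S$ and $S-i$. One of $T_j(S)$ and $T_j(S-i)$ is nonzero, and $\Delta_j(S-i)\le\Delta_j(S)$, so $\Delta_j(S-i)<h_j$. The best tuple for $S-i$ thus has at most $h_j$ errors in $S$, and it is also the unique best tuple for $S$.

The two signs therefore agree, and the two magnitudes must differ. This requires that $i$ is an error of the tuple and that
$$h_{j-1}<\Delta_j(S)\le h_j .\tag{4}$$
Since $\Delta_j(S)$ is nonincreasing in $j$ and $h_j$ is increasing, at most one $j$ satisfies (4). Write $\Delta=\Delta_j(S)$ for that $j$. At most $\Delta$ subjects have $b_i\ne0$, and each has $|b_i|\le\sqrt\Delta-\sqrt{\Delta-1}\le\Delta^{-1/2}$. Hence $\sum_ib_i^2\le1$.

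By (1), $\operatorname{Var}_PT\le2(2+2)=8$. In particular, $R_P(\theta)\le8$.

**Step 3: A prior on tables.** Draw independent fair bits $\zeta_1,\dots,\zeta_m$. Independently across $j$, draw $f_j$ uniformly among polynomials of degree at most $k_j$ with $f_j(0)=\zeta_j$. For $i\in A$, let $Y_i(t)$ encode $(f_1(i),\dots,f_m(i))$. Set all other outcomes to zero.

On these tables every $\Delta_j$ vanishes, so
$$\theta=\sum_j(2\zeta_j-1)\,2^{j-1}E_P\lambda_j(N).$$
By (3), $E_P\lambda_j(N)\ge1/2$.

Fix an assignment with $N\le k_j$. The values of $f_j$ at $k_j$ or fewer nonzero points are uniform whatever the value of $\zeta_j$. Thus $\zeta_j$ is independent of the data and the other bits taken together. Given this assignment, every estimator has Bayes risk at least $(2^{j-1}/2)^2=4^j/16$.

**Step 4: Averaging over the design.** Put
$$X=\mu-N,\qquad x_0=\frac G{2K}\ge16\sqrt n,\qquad\varphi(x)=\min\{4^{x^2/(64n)},\,x/4\}.$$
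By (2), $E_QX\ge2x_0$, and so $E_Q[X\mathbf 1\{X\ge x_0\}]\ge x_0$.

When $X\ge x_0$, let $j$ be the largest integer with $4^j\le\varphi(X)$. Then $j\ge1$, and both $4\sqrt{nj}$ and $2h_j$ are at most $X/2$. It follows that $N+2h_j\le M_j$, so $0\le N\le k_j$ and $j\le m$. By Step 3, the Bayes risk given this assignment is at least $\varphi(X)/64$.

Differentiation shows that $\varphi(x)/x$ is nondecreasing for $x\ge8\sqrt n$. Therefore
$$R_Q(\theta)\ge\frac{\varphi(x_0)}{64x_0}E_Q[X\mathbf 1\{X\ge x_0\}]\ge\frac{\varphi(x_0)}{64}.$$
Since $\theta$ is not constant, Lemma 1 gives $R_P(\theta)>0$. Dividing by $R_P(\theta)\le8$ proves the bound. ∎

### A Simulation Lemma and Its Proof

**Lemma 2.** *Let $Q$ be the stratified draw for $p$. Let $V$ be a random partial assignment whose law is invariant under permutations within strata. Say that $V$ overflows if, for some $\ell$ and $t$, it assigns more than $n_\ell p_{\ell t}$ subjects of stratum $\ell$ to arm $t$. Let $\delta$ be the probability of overflow.*

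*Let $\tilde T$ be computed from $V$, an auxiliary random variable with finitely many values, and the outcomes in $V$. Suppose that the joint law of $V$ and the auxiliary variable does not depend on $Y$. If $R_P(\theta)<\infty$, then*
$$R_Q(\theta)\le\sup_YE(\tilde T-\theta)^2+\frac{27Kn\delta}{\kappa}R_P(\theta).$$

*Proof.* Draw the rounded counts independently of everything else. If $V$ does not overflow, its counts are at most the rounded ones. In that case, extend $V$ to an assignment $D'$ by placing the remaining subjects of each stratum uniformly in the remaining seats. If $V$ overflows, place all subjects uniformly.

Given the counts, the law of $D'$ is invariant under permutations within strata. These permutations act transitively on the assignments with those counts, so $D'\sim Q$.

Report $\tilde T$ if there is no overflow, and report the value of $\theta$ on the zero table otherwise. By Lemma 1, this report obeys the stated risk bound. Its conditional expectation given $D'$ uses only outcomes in $D'$, and by Jensen's inequality it has no larger risk. ∎

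### Proof of Proposition 3

**Part (a).** Put
$$\eta_\ell=\sqrt{2\log n/n_\ell},\qquad q_{\ell t}=\big(\min\{p_{\ell t},r_t\}-\eta_\ell\big)_+ .$$
Draw $D\sim P$. Independently of $D$ and across cells, place each cell $(i,t)$ of stratum $\ell$ in a set $Z$ with probability $1-q_{\ell t}/r_t$. By Cauchy–Schwarz,
$$E|Z|\le\frac1\kappa\Big(G+K\sum_\ell n_\ell\eta_\ell\Big)\le\frac{G+K\sqrt{2Ln\log n}}\kappa .$$

Let $V=D\setminus Z$. Its law is invariant under permutations within strata. Its count $X$ in stratum $\ell$ and arm $t$ is an independent thinning of the corresponding count $N$ of $D$. Hoeffding's comparison gives
$$Ee^{uX}=E\big(1+(e^u-1)q_{\ell t}/r_t\big)^N\le\big(1+(e^u-1)q_{\ell t}\big)^{n_\ell}.$$
If $q_{\ell t}=0$, then $X=0$. Otherwise $q_{\ell t}+\eta_\ell\le p_{\ell t}$, and $X>n_\ell p_{\ell t}$ has probability at most $e^{-2n_\ell\eta_\ell^2}=n^{-4}$. Thus $\delta\le LKn^{-4}$. Since $L,K\le n$, this gives $Kn\delta\le1$.

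Let $T$ have RCT risk at most $\sigma^2$ on every table. Let $Y^Z$ be $Y$ with the cells of $Z$ set to zero, and let $\tilde T$ be $T$ evaluated at $D$ on $Y^Z$. This uses only the outcomes in $V$. Because $Z$ is independent of $D$, I have $E(\tilde T-\theta(Y^Z))^2\le\sigma^2$. Lemma 1 then gives
$$E\big(\tilde T-\theta(Y)\big)^2\le2\sigma^2+54\sigma^2E|Z|/\kappa .$$
Apply Lemma 2 and let $\sigma^2\downarrow R_P(\theta)$.

**Part (b).** Let $\Pi_i$ be the polytope of probability vectors $x$ with $x_t\le r_t$ wherever $p_{it}\le r_t$, and $x_t\ge r_t$ elsewhere. At a vertex of $\Pi_i$, at least $K-1$ coordinates satisfy $x_t\in\{0,r_t\}$. So at most $K2^{K-1}$ distinct vectors occur as vertices of the $\Pi_i$.

Let $\Pi$ consist of the profiles in $\prod_i\Pi_i$ with the same arm totals as $p$. At a vertex of $\Pi$, at most $K-1$ rows fail to be vertices of their $\Pi_i$. This is the Shapley–Folkman argument. Otherwise $K$ rows could each move both ways along a nonzero direction with coordinate sum zero. These $K$ directions would be linearly dependent, giving a two-sided move that preserves arm totals.

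Every vertex of $\Pi$ therefore has at most $K2^K$ strata. Write $p$ as the mean of a random vertex $p'$, and run the stratified draw for $p'$. This design has probabilities $p$ and preserves integer arm totals. Displacement is affine on $\Pi$, so the mean displacement of $p'$ is $G$.

Use the estimator from part (a) for the realized $p'$, and take its conditional expectation given the assignment. Averaging the bounds from part (a) proves the claim. ∎

### Proof of Proposition 4

The lower bound follows from Propositions 1(a) and 2.

For the upper bound, I use two designs. The first is the stratified draw with treatment probabilities $1/2\pm g/n$. It has gain and displacement $g$, so its cost is at most $C(g+\sqrt{n\log n})$.

For the second, write $n=4m$ and let $N$ count the treated subjects with WTP $1$. Total WTP is $2(N-m)$. Let $Q$ be $P$ conditioned on the event $\mathcal E=\{g/2\le N-m\le g\}$. Its gain $W$ lies in $[g,2g]$, and its probabilities $1/2\pm W/n$ lie in $[1/4,3/4]$. For $0\le j\le m/2$,
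$$\frac{P(N=m+j)}{P(N=m)}=\prod_{u=1}^j\Big(1+\frac{2u-1}{m-u+1}\Big)^{-2}\ge e^{-4j^2/m}.$$
Stirling's formula gives $P(N=m)\ge c/\sqrt n$. The interval $[g/2,g]$ contains at least $\sqrt n$ integers, all at most $m/2$. Hence $P(\mathcal E)\ge ce^{-16g^2/n}$. Since $Q\le P/P(\mathcal E)$, reusing the RCT estimator gives $\Lambda(Q)\le Ce^{16g^2/n}$.

If $g^2\le(n\log n)/32$, then $e^{16g^2/n}\le\sqrt n\le g$, and the second design suffices. Otherwise the first design costs at most $Cg$, and the better of the two suffices. ∎

### Proof of Proposition 5

Fix $\theta\in\Theta_d$ and $Y$. For a binary vector $z$ indexed by cells, let $f(z)$ be the value of $\theta$ after the outcomes in cells with $z_{it}=0$ are set to zero. Extend $f$ to a multilinear polynomial.

Taking the RCT expectation of an order-$d$ estimator term by term shows that every monomial of $f$ is indexed by a partial assignment $U$ with $|U|\le d$. By inclusion-exclusion, its coefficient depends only on the outcomes in $U$. Let $v(s)$ be the vector of mixed derivatives $\partial_Uf(s\mathbf 1)$ over nonempty $U$.

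**Step 1: $\|v(1)\|^2\le86^dR_P(\theta)/\kappa$.** Let $\xi$ have independent Bernoulli$(s)$ coordinates. Then
$$f(\xi)=\sum_U\partial_Uf(s\mathbf 1)\prod_{(i,t)\in U}(\xi_{it}-s)$$
is an orthogonal expansion. An RCT estimator depends on $\xi$ only through the coordinates in $D$, so given $D$ it is orthogonal to every term with $U\not\subseteq D$. For nonempty $U$, this event has probability at least $\kappa$. Hence
$$R_P(\theta)\ge\kappa\sum_{U\ne\emptyset}\big(s(1-s)\big)^{|U|}\big(\partial_Uf(s\mathbf 1)\big)^2 .$$
For $s\in[1/4,3/4]$, this gives $\|v(s)\|^2\le(16/3)^dR_P(\theta)/\kappa$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by $B$ on $[1/4,3/4]$ is bounded by $(2+\sqrt3)^dB\le4^dB$ at $s=1$. Apply this to $\langle v(s),v(1)\rangle$. The claim follows because $16\cdot16/3<86$.

**Step 2: Part (a).** Let $\tilde T$ be $f$ evaluated at $z_{it}=D_{it}/p_{it}$. Only monomials with $U\subseteq D$ survive, so $\tilde T$ is an estimator. Expanding around $\mathbf 1$,
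$$\tilde T-\theta(Y)=\sum_{U\neq\emptyset}\partial_Uf(\mathbf 1)\prod_{(i,t)\in U}\Big(\frac{D_{it}}{p_{it}}-1\Big).$$
By independence across subjects, each term has mean zero, and terms involving different sets of subjects are orthogonal.

For one subject, the vector $(D_{it}/p_{it}-1)_t$ has covariance matrix $\operatorname{diag}(1/p_{it})-\mathbf 1\mathbf 1^\top$, whose norm is at most $1/\epsilon$. For a set of subjects, the covariance matrix of the products is the tensor product of these matrices. Hence $\operatorname{Var}\tilde T\le\epsilon^{-d}\|v(1)\|^2$, which proves (a).

**Step 3: Part (b).** Let $V$ assign each subject independently to each arm with probability $\epsilon/2$, leaving her unassigned otherwise. Step 2 applies unchanged to $V$ and gives risk at most $(172/\epsilon)^dR_P(\theta)/\kappa$. Each stratum and arm overflows with probability at most $e^{-n_\ell\epsilon^2/2}\le n^{-4}$. So $Kn\delta\le1$, and Lemma 2 completes the proof. ∎

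### Proof of Proposition 6 and Corollary 2

Take $t$, $A$ and $S$ from (2), and put $r=r_t$ and $\beta=\gamma/(8K)\le1/16$. Then $|A|\ge8\beta n$ and $E_Q(r-|S|/|A|)\ge8\beta$. It follows that $r\ge8\beta$ and that the event
$$\mathcal E=\{|S|\le(r-4\beta)|A|\}$$
has $Q(\mathcal E)\ge4\beta$.

Let $d_1=\lceil\beta^{-2}\log n\rceil$. I choose $d_0$ below, and then $n_0$ so that $d_0\le d_1\le8\beta n$ for all $n\ge n_0$. Since $\Lambda_d$ is nondecreasing in $d$, it suffices to treat $d_0\le d\le d_1$.

Fix $\alpha\in(0,1/6)$ such that the binary entropy of $3\alpha$, in bits, is at most $\beta/2$. Put
$$h=\lfloor\alpha d\rfloor,\quad k=\lceil(r-2\beta)d\rceil,\quad J=\big\lfloor\min\{e^{\beta^2d},|A|/d\}\big\rfloor,\quad\delta=3e^{-2\beta^2d}.$$
Take $d_0$ so large that $\alpha d\ge1$, $12d^2\delta\le1$ and $3\delta e^{\beta^2d}\le1/2$ for all $d\ge d_0$.

**Step 1: Blocks and codes.** Choose disjoint blocks $B_1,\dots,B_J\subseteq A$ of size $d$ uniformly at random. Give each subject an independent uniform vector $g_i\in\mathbb F_2^k$. Write $S_b=S\cap B_b$. For a subset $V$ of a block, define
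$$\omega(V)=\min_{x\in\mathbb F_2^k\setminus\{0\}}\#\{i\in V:\langle g_i,x\rangle=1\}.$$
Call $V$ *weak* if $\omega(V)\le2h+1$. Call it *revealing* if the first unit vector lies in the span of $\{g_i:i\in V\}$.

Under $P$, the event $|S_b|<(r-\beta)d$ has probability at most $e^{-2\beta^2d}$. Outside this event, a union bound over $x$ shows that $S_b$ is weak with probability at most
$$2^{k-(r-\beta)d}\sum_{u\le3\alpha d}\binom du\le2\cdot2^{-\beta d/2}\le2e^{-2\beta^2d}.$$
So $S_b$ is weak with probability at most $\delta$.

Next fix an assignment in $\mathcal E$. Over the choice of blocks, $|S_b|>(r-3\beta)d$ has probability at most $e^{-2\beta^2d}$. Outside this event, $S_b$ is revealing with probability at most $2^{|S_b|-k}\le2^{-\beta d}$, since each nonempty sum of the $g_i$ is uniform. So $S_b$ is revealing with probability at most $\delta$.

By two applications of Markov's inequality, I can fix the blocks and vectors so that
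$$\sum_bP(S_b\text{ is weak})\le3J\delta,\qquad Q(\text{some }S_b\text{ is revealing}\mid\mathcal E)\le3J\delta\le\tfrac12 .\tag{5}$$

**Step 2: The estimator.** Read $Y_i(t)$ as the bit $y_i=\mathbf 1\{Y_i(t)=1\}$. Subject $i$ is an error of $x\in\mathbb F_2^k$ if $y_i\ne\langle g_i,x\rangle$. If $\omega(V)>2h$, at most one $x$ has $h$ or fewer errors in $V$.

When $\omega(V)>2h$ and this $x$ exists, let $\Delta$ be its number of errors in $V$ and put
$$F(V)=(-1)^{x_1}\big(\sqrt h-\sqrt\Delta\big).$$
Otherwise put $F(V)=0$. Let $T=\sum_bF(S_b)$ and $\theta=E_PT$, so that $\theta\in\Theta_d$.

If $V$ is not weak, uniqueness applies to $V$ and to every $V-i$. If $F(V)\ne F(V-i)$, some $x$ has fewer than $h$ errors in $V-i$, and the same $x$ is selected for $V$. Then $i$ is one of its $\Delta$ errors in $V$, and the change is at most $\Delta^{-1/2}$. Hence
$$\sum_{i\in V}\big(F(V)-F(V-i)\big)^2\le1.$$
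If $V$ is weak, this sum is at most $4hd\le4d^2$. By (1) and (5), on every table,
$$\operatorname{Var}_PT\le2(J+12d^2J\delta)\le4J .$$

**Step 3: A prior on tables.** Draw one fair bit $\zeta$. For each block, independently draw $x^b\in\mathbb F_2^k$ uniformly subject to $x^b_1=\zeta$. Set $Y_i(t)=\langle g_i,x^b\rangle$ for $i\in B_b$, and set all other outcomes to zero. Then $\theta=(-1)^\zeta M$, where
$$M=\sqrt h\sum_bP\big(\omega(S_b)>2h\big)\ge J\sqrt h/2 .$$

If $S_b$ is not revealing, some vector with first coordinate one is orthogonal to all $g_i$ with $i\in S_b$. Adding it to $x^b$ flips the first coordinate and leaves the observed outcomes unchanged. So when no block is revealing, the data are independent of $\zeta$. By (5), this happens with $Q$-probability at least $2\beta$. Therefore
$$R_Q(\theta)\ge2\beta M^2\ge\beta J^2h/2,\qquad\Lambda_d(Q)\ge\beta Jh/8 .$$
Finally, $Jh\ge(\alpha/4)\min\{de^{\beta^2d},\,8\beta n\}$, which proves the proposition.

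For the corollary, take $d=d_1$ and divide $T$ and $\theta$ by $J\sqrt h$. The estimator then lies in $[-1,1]$ and has variance at most $4/(Jh)\le2/(\alpha\beta n)$. The risk under $Q$ is at least $\beta/2=\gamma/(16K)$. ∎

### Proof of Proposition 7

**Part (a).** Fix an arm. Let $S$ be its $n/2$ subjects, and let $U_b$ be the members of $B_b$ whose potential outcome in that arm is one. Estimate the case-free share by $J^{-1}\sum_b(-1)^{|S\cap U_b|}$. The error is the same sum restricted to groups with $U_b\ne\emptyset$.

For a set $U$ of size $u$ with $0<u<n$, the mean of $(-1)^{|S\cap U|}$ is the coefficient of $x^u$ in $(1-x^2)^{n/2}$ divided by $\binom nu$. It is zero for odd $u$. For $u=2v$, its absolute value is
$$\binom{n/2}v\Big/\binom n{2v}=\prod_{j=1}^v\frac{2j-1}{n-2j+1}\le\frac1{n-1}.$$
The inequality holds for $v\le n/4$ because every factor is then at most one. It extends to larger $v$ by the symmetry $v\leftrightarrow n/2-v$.

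Apply this to $U=U_b\cup U_{b'}$, which is a proper subset of the population since $J\ge3$. The mean squared error for one arm is at most
$$\frac1{J^2}\Big(J+\frac{J(J-1)}{n-1}\Big)\le\frac2J.$$
For the difference between the arms, it is at most $8/J$.

**Part (b).** Choose the groups uniformly within $A$, and let $N_b$ count the treated members of $B_b$. For an assignment that treats at most a fraction $p$ of $A$, Hoeffding's comparison gives
$$E\rho^{2(d-N_b)}\le\big(p+(1-p)\rho^2\big)^d=\rho^d .$$
By Markov's inequality and averaging, some fixed choice of groups gives $Q$-probability at least $a/2$ to the event
$$\sum_b\rho^{2(d-N_b)}\le2J\rho^d.$$
Let $Q'$ be $Q$ conditioned on this event. Then $R_Q(\tau)\ge(a/2)R_{Q'}(\tau)$.

Consider two priors, both of which set to zero all outcomes other than the group members' $Y_i(1)$. Under the first, these $Y_i(1)$ are independent and equal zero with probability $1/(2-2p)$, so that $E(-1)^{Y_i(1)}=\rho$. Put
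$$\chi_b=\prod_{i\in B_b}(-1)^{Y_i(1)},\qquad\eta=(4J\rho^d)^{-1/2}\le\tfrac12 .$$
The second prior has density $\prod_b\big(1+\eta(\chi_b-\rho^d)\big)$ with respect to the first.

Under the first prior, $\tau$ has standard deviation at most $1/(2\sqrt J)$. The two prior means of $\tau$ differ by
$$\Gamma=\eta(1-\rho^d)(2-2p)^{-d}=\frac{(1-\rho^d)\big(4p(1-p)\big)^{-d/2}}{2\sqrt J}.$$

Given the assignment, the likelihood ratio of the data is
$$\prod_b\big(1+\eta(\chi_b^{\rm obs}\rho^{d-N_b}-\rho^d)\big),$$
where $\chi_b^{\rm obs}$ is the product of the signs of the treated members. Under the first prior and $Q'$, its second moment is at most $\exp(2\eta^2J\rho^d)=e^{1/2}$. Its variance is therefore below one.

Let $T$ have risk at most $\sigma^2$ under $Q'$ on every table. Its standard deviation under the first prior is at most $\sigma+1/(2\sqrt J)$. By Cauchy–Schwarz, its two prior means differ by at most this amount. Each of them is within $\sigma$ of the corresponding mean of $\tau$. Hence $\Gamma\le3\sigma+1/(2\sqrt J)$, and
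$$R_Q(\tau)\ge\frac a{18}\Big(\Gamma-\frac1{2\sqrt J}\Big)_+^2,$$
which is the stated bound. ∎
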